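# A Rényi Threshold for Learning from K-Approval Votes in Crowdsourcing Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** In K-approval crowdsourcing, the quality of a worker has been measured by the negative entropy of a ballot. This information is useful only once the worker's reliability has been learned. We ask how many tasks a worker must solve for that to happen. Suppose that ballots approve a fixed fraction of $D$ alternatives, and that a random assignment gives $c\log D$ ballots to each task and $D^\rho$ tasks to each worker. We determine a sharp threshold $c_*(\rho)$ in terms of Rényi divergences of orders between one and two. Above it, a linear-time algorithm with one round of messages recovers almost all answers. Below it, every local algorithm of any depth fails, as does every polynomial estimator of degree up to a small power of $D$. Exhaustive search can succeed well below the threshold.

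**Keywords:** crowdsourcing; approval voting; inference algorithms; low-degree polynomials

## 1. Introduction

When a question has many alternatives, a worker who cannot name the answer may still rule out many wrong ones. A K-approval ballot records this knowledge as a list of $K$ of the $D$ alternatives. Kim, Lee and Jung [1] studied the model in which a worker includes the correct answer with an unknown probability $p$. They proposed an iterative algorithm and defined worker quality by negative entropy. Let $q$ be the average quality.

An answer contains $\log D$ nats, so one may hope that $(\log D)/q$ ballots per task suffice. With so few ballots, however, majority voting is almost always wrong, and there is no consensus against which to grade the workers. How many tasks must each worker solve before an efficient algorithm can use the quality $q$?

We answer this question for $K=\alpha D$ and large $D$. Write $\bar p=\mathbb Ep$ and

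$$\Lambda(s)=\log\big(\bar p^{1+s}\alpha^{-s}+(1-\bar p)^{1+s}(1-\alpha)^{-s}\big).$$

Thus $\Lambda(s)/s$ is the Rényi divergence of order $1+s$ between Bernoulli$(\bar p)$ and Bernoulli$(\alpha)$. With $D^\rho$ tasks per worker, the critical number of ballots per task is $c_*\log D$, where

$$c_*=\max\Big\{\frac1q,\ c_\rho\Big\},\qquad c_\rho=\max_{\rho\le s\le1}\frac{s-\rho}{\Lambda(s)}.\tag{1}$$

We set $c_\rho=\infty$ if $\bar p=\alpha$. Our contribution is an algorithm that attains (1), together with matching lower bounds for local algorithms and for low-degree polynomials. The second bound also holds on assignments of bounded diameter.

Section 2 reviews earlier results, Section 3 fixes the model, and Section 4 gives the algorithm. Section 5 contains the theorems and their proofs, with auxiliary arguments in Appendix A. An example and conclusions follow in Sections 6 and 7.

## 2. Related Work

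For binary tasks, Karger, Oh and Shah [2] proved that linear iteration on a random regular assignment has an order-optimal budget. Ok et al. [3] proved that belief propagation is exactly optimal when tasks receive enough responses. Gao, Lu and Zhou [4] found the optimal error exponent for a fixed number of classes. Schmidt and Zdeborová [5] located regions where message passing is suboptimal in a dense limit. None of these results gives a threshold for a growing number of alternatives.

Lahouti and Hassibi [6] allowed coded queries and obtained two capacities, for unknown and for known skills. These are analogous to the two endpoints of (1). We determine the curve between them, for uncoded queries and under computational restrictions. The exponent behind the curve is familiar from soft covering [7].

Our polynomial bound builds on the cumulant method of Schramm and Wein [8], its version for two planted models [9], and the dual certificates of Sohn and Wein [10]. Such certificates have also been applied to block models with many communities [11]. Here a direct second-moment calculation gives only the term $s=1$ of (1), because rare tasks dominate it. These tasks can be too numerous to exclude by a high-probability event. We therefore reveal them and control the dependence that this creates. To do so, we run the partition-function induction of the Lovász local lemma [12] in a normed algebra of polynomials.

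## 3. Setup

### 3.1. Problem Definition

There are $m$ tasks with independent uniform answers $t_i\in[D]$, and $n$ workers. As in [1], the assignment $G$ is an $(l,r)$-regular bipartite graph drawn from the pairing model, so $ml=nr$. Each edge $e=(i,j)$ carries a ballot $A_e$, which is a $K$-subset of $[D]$ identified with its indicator vector. Parallel edges carry separate ballots. The error of an estimator is $\frac1m\sum_i\mathbb P(\hat t_i\ne t_i)$.

### 3.2. Worker Model for Large (D, K)

The reliabilities $p_j\in[0,1]$ are independent samples from a fixed law with mean $\bar p\in(0,1)$. Given these, the bits $B_e=A_e(t_i)$ are independent Bernoulli$(p_j)$ variables. The rest of each ballot is chosen uniformly from the wrong alternatives.

Fix a rational $\alpha\in(0,1)$ and constants $c,\kappa>0$ and $\rho\in(0,1)$. Assume that $p$ is not almost surely $\alpha$. We let $D\to\infty$ with

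$$K=\alpha D,\qquad l=(c+o(1))\log D,\qquad r=D^{\rho+o(1)},\qquad n\ge D^\kappa.$$

Logarithms are natural, and inequalities are asserted for large $D$.

The *row* of an alternative is its vector of approvals in $\{0,1\}^l$. The correct row of task $i$ is denoted by $B_i$. Put

$$\nu_p=\mathrm{Bernoulli}(p)^{\otimes l},\qquad L=\nu_{\bar p}/\nu_\alpha,\qquad \Gamma=1/\min\{\bar p,1-\bar p\}.$$

Given $p_j$ and $t_i$, a ballot has density $\lambda(p_j,A_e(t_i))$ with respect to a uniform ballot, where

$$\lambda(p,1)=p/\alpha,\qquad\lambda(p,0)=(1-p)/(1-\alpha).$$

Given $(t,p,B)$, the entries of a wrong row are independent with means $\alpha+O(1/D)$. Hence

$$\mathbb P(\text{a given wrong row equals }b\mid t,p,B)\le(1+O(l/D))\,\nu_\alpha(b)\le2\nu_\alpha(b).\tag{2}$$

For uniform ballots, the same bound holds for one row given another.

## 4. Algorithms

We grade a ballot on the alternatives that received one particular number $w$ of votes from the other ballots. Let $u_w$ and $v_w$ be the probabilities of $w$ under Binomial$(l-1,\bar p)$ and Binomial$(l-1,\alpha)$. Write $[x]_\varepsilon$ for the point of $[\varepsilon,1-\varepsilon]$ nearest to $x$.

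**Algorithm 1.** The inputs are the ballots, $\bar p$, and a constant $\varepsilon\in(0,1/2)$.

1. Choose $w$ to maximize $\min\{u_w,\ u_w^2/(Dv_w)\}$. Put $u=u_w$ and $v=v_w$.
2. For each edge $e=(i,j)$, let $S_e$ be the set of alternatives approved by exactly $w$ of the other ballots on task $i$.
3. For each worker, compute
$$y_j=\alpha+\frac1{ru}\sum_{e\ni j}\big(|A_e\cap S_e|-\alpha|S_e|\big).$$
4. For each task, output an alternative $d$ that maximizes the score
$$\sum_{e=(i,j)}\log\lambda([y_j]_\varepsilon,A_e(d)).$$

The algorithm uses $O(mlD)$ arithmetic operations, which is linear in the input size.

## 5. Analysis of Algorithms

### 5.1. Quality of Workers

The quality in Equation (3) of [1] simplifies to the Bernoulli divergence $\mathrm{KL}(p_j\|\alpha)$. Thus $q=\mathbb E\,\mathrm{KL}(p\|\alpha)>0$. Standard channel-coding arguments give the following benchmark.

**Proposition 1.** *If $c<1/q$, every estimator has error $1-o(1)$. If $c>1/q$, an exhaustive search over reliabilities has error $o(1)$.*

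Learning the reliabilities efficiently depends on a different quantity,

$$\delta=\sum_b\nu_{\bar p}(b)\min\{1,L(b)/D\}.$$

Informally, $\delta$ measures what one task reveals about one worker before the other workers have been graded. The transition occurs at $r\delta=D^{o(1)}$.

**Lemma 1.** *We have $\delta=D^{-\mathcal E(c)+o(1)}$, where $\mathcal E(c)=\max_{0\le s\le1}\{s-c\Lambda(s)\}$. Moreover, $\mathcal E(c)<\rho$ if $c>c_\rho$, and $\mathcal E(c)>\rho$ if $c<c_\rho$.*

### 5.2. Bounds on the Error

Let $a=\lceil6+3/\kappa\rceil$. Call $G$ *expanding* if every set $U$ of at most $\sqrt n$ tasks has at least $(l-a)|U|$ distinct workers. Call two edges at a worker *clean* if they lead to distinct tasks that together have $2l-1$ distinct workers.

**Lemma 2.** *The assignment is expanding with probability $1-o(1)$. With probability $1-O(l^2/n)$, a given task has $l$ distinct workers and a given pair of distinct edges at a worker is clean.*

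For an expanding $G$ and $|U|\le\sqrt n$,

$$\mathbb P(B_i=b_i\text{ for all }i\in U)\le\Gamma^{a|U|}\prod_{i\in U}\nu_{\bar p}(b_i).\tag{3}$$

To see this, keep the condition on one bit of each worker and drop the other conditions. The kept bits are independent Bernoulli$(\bar p)$ variables, and at most $a|U|$ bits are dropped.

**Theorem 1.** *If $c>c_*$ and $\varepsilon$ is small enough that $c(q+\log(1-\varepsilon))>1$, then Algorithm 1 has error $o(1)$.*

**Theorem 2.** *Let $c<c_\rho$. Fix an assignment and any set of tasks whose edges form a tree. An estimator that uses only the ballots of this tree finds a given answer with probability at most $D^{-\rho/2}$.*

The bound does not depend on the depth of the tree. It covers belief propagation and every other local rule whenever the neighborhood that the rule reads is a tree.

**Theorem 3.** *Let $c<c_\rho$ and $n\le D^{O(1)}$. There is a constant $\eta>0$ with the following property. For every expanding $G$, every task $i$, and every $\mathbb R^D$-valued polynomial $f$ of degree at most $D^\eta$ in the ballot entries,*

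$$\mathbb E\|f-\vec e_{t_i}\|^2\ge1-o(1).$$

Here $\vec e_d$ is the $d$th unit vector, so $f=0$ has loss one. The coefficients of $f$ may depend on $G$ and on the law of $p$.

### 5.3. Proof of Theorem 1

The $l$ numbers compared in step 1 add up to the value of $\delta$ for $l-1$ ballots. Lemma 1 therefore gives

$$ru\to\infty,\qquad ru^2/(Dv)\to\infty,\qquad u/v\to\infty,\tag{4}$$

where the third limit follows from the second because $ru\le D$.

Fix an expanding $G$ and a worker $j$. With $I_e=\mathbf 1\{t_i\in S_e\}$, write

$$ru(y_j-p_j)=\sum_{e\ni j}\xi_e+\sum_{e\ni j}Y_e,$$

$$\xi_e=(B_e-\alpha)I_e-u(p_j-\alpha),\qquad Y_e=\sum_{d\in S_e\setminus\{t_i\}}(A_e(d)-\alpha).$$

Let $s=|S_e\setminus\{t_i\}|$. Given $t$, $B$ and the other ballots, $Y_e$ is a shifted hypergeometric variable. Its mean has absolute value at most $s/(D-1)$, and its variance is at most $s/4$. By (2), $\mathbb E[s\mid B]\le2(D-1)v$. Hence

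$$|\mathbb E[Y_e\mid B]|\le2v,\qquad\mathbb E[Y_e^2\mid B]\le2Dv.$$

Different tasks are independent given $B$, and $j$ has at most $a+1$ edges to any one task. Consequently,

$$\mathbb E\Big(\sum_{e\ni j}Y_e\Big)^2\le4r^2v^2+2(a+1)rDv=o(r^2u^2).$$

For a clean pair, $\xi_e$ and $\xi_{e'}$ are independent and centered given $p_j$. For other pairs, use $|\xi_e|\le I_e+u$ and (3). These give $\mathbb E|\xi_e\xi_{e'}|=O(u^2)$ for distinct tasks, and $O(u)$ for each of the $O(r)$ pairs with the same task. Averaging over $G$, Lemma 2 and (4) yield

$$\mathbb E\big[(y_j-p_j)^2;\ G\text{ expanding}\big]=o(1).\tag{5}$$

Now suppose that step 4 used $p_j$ in place of $y_j$. On a task with distinct workers, the correct score is a sum of $l$ bounded independent terms, each with mean

$$q-\mathbb E\,\mathrm{KL}(p\|[p]_\varepsilon)\ge q+\log(1-\varepsilon).$$

For some $\gamma>0$, it therefore exceeds $(1+2\gamma)\log D$ with probability $1-o(1)$. By (2), the exponential of a wrong score has mean at most two. So all wrong scores are below $(1+\gamma)\log D$ with probability at least $1-2D^{-\gamma}$.

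Replacing $p_j$ by $y_j$ changes every score of task $i$ by at most $\varepsilon^{-1}\sum_{e=(i,j)}|y_j-p_j|$. By (5) and regularity, this is $o(l)$ in probability for a uniformly chosen task. The correct alternative thus keeps the highest score. ∎

### 5.4. Proof of Theorem 2

Root the tree at the task in question. Let $\pi_i$ be the posterior of $t_i$ given the ballots below task $i$. Let $\hat p_j$ be the posterior mean of $p_j$ given the ballots below worker $j$. We prove, from the leaves upward, that

$$\mathbb E\|\pi_i\|^2\le\delta_*:=30\delta+C_0l/D,\qquad\mathbb E|\hat p_j-\bar p|\le\frac1{3\Gamma^2l},\tag{6}$$

where $C_0$ depends only on $\alpha$. Every leaf is a worker with $\hat p_j=\bar p$.

*Task step.* If the task is not the root, give it an $l$th ballot from a new leaf worker. By convexity, this cannot decrease $\mathbb E\|\pi_i\|^2$. Condition on the ballots below its child workers. Its own ballots then follow the model with reliabilities $\hat p_j$. Put

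$$X_d=D^{-1}\prod_j\lambda(\hat p_j,A_{ij}(d)),\qquad X'_d=\min\{1,X_d\},\qquad\hat\delta=\mathbb E_0\sum_dX_dX'_d,$$

where $\mathbb E_0$ refers to uniform ballots. The conditional mean of $\|\pi_i\|^2$ is $\mathbb E_0[\sum_dX_d^2/\sum_dX_d]$. This ratio is at most $2\sum_dX_dX'_d$ when $\sum_dX_d\ge1/2$, and at most $1/2$ otherwise.

Under $\mathbb E_0$, the sum $\sum_dX'_d$ has mean in $[1-\hat\delta,1]$. By (2), its variance is at most $\hat\delta+O(l/D)$. If $\hat\delta\le1/4$, Chebyshev's inequality bounds the conditional mean of $\|\pi_i\|^2$ by $10\hat\delta+C_0l/D$. This bound is trivial if $\hat\delta>1/4$.

The conditional law of the correct row is at most $\Theta\nu_{\bar p}$, where $\Theta=\prod_j(1+\Gamma|\hat p_j-\bar p|)$. Hence $\hat\delta\le\Theta^2\delta$. The subtrees are independent, so the induction hypothesis gives $\mathbb E\Theta^2\le(1+1/l)^l\le3$. This proves the first part of (6).

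*Worker step.* The ballots below the child tasks of $j$ are independent of $p_j$. Given those ballots and $p_j$, the worker's ballots on the child tasks are independent, with densities

$$1+\frac{p_j-\alpha}{\alpha(1-\alpha)}\sum_d\pi_i(d)\big(A_{ij}(d)-\alpha\big).$$

Entries of a uniform ballot are negatively correlated. Each of these laws therefore has $\chi^2$-divergence, and hence relative entropy, at most $\|\pi_i\|^2/(\alpha(1-\alpha))$ from the uniform law. So the mutual information between $p_j$ and the ballots below $j$ is at most $r\delta_*/(\alpha(1-\alpha))$. Pinsker's inequality gives $\mathbb E|\hat p_j-\bar p|=O(\sqrt{r\delta_*})$.

By Lemma 1 and $\rho<1$, we have $\delta_*\le D^{-\rho-\Omega(1)}$, which closes the induction. At the root, the best success probability is $\mathbb E\max_d\pi_i(d)\le\sqrt{\delta_*}\le D^{-\rho/2}$. ∎

### 5.5. Proof of Theorem 3

We first remove the constraint on ballot sizes, then reveal the rare informative tasks. We next bound a generating function of the remaining tasks, and finally turn that bound into a certificate.

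Take $i=1$. Choose $\gamma\in(0,1)$ with $r\delta\le D^{-\gamma}$, and put $\eta=\min\{\gamma,\kappa\}/4$ and $\Delta=\lfloor D^\eta\rfloor$.

**Step 1: independent rows.** Let $\beta=\min\{\alpha,1-\alpha\}$, $D_1=\lfloor D/(2l)\rfloor$ and $N=\lfloor\beta D_1/2\rfloor$. Given $(t,B)$, generate the ballots independently as follows. Choose a uniform *reservoir* of $D_1$ wrong alternatives. Give the other wrong alternatives independent Bernoulli$(\alpha)$ entries. Fill the reservoir uniformly so that the ballot has size $K$. If this is impossible, redraw the ballot from its correct conditional law. By symmetry among the wrong alternatives, this procedure produces exactly the original model.

For each task, at least $D/2$ alternatives lie outside all its reservoirs, and $t_i$ is one of them. Choose among them a uniform *core* of size $N$ that contains $t_i$. Reveal the reservoirs, the cores, and the entries of each ballot outside its reservoir and the core. Given this information, $t_i$ is uniform on its core, $B$ has its original law, and the other core rows are independent with law $\nu_\alpha$.

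By Hoeffding's inequality, with probability at least $1-2ml\,e^{-\beta^2D_1^2/(2D)}=1-o(1)$, the sum of the revealed entries of every ballot is within $\beta D_1/2$ of its mean. On this event, the number $x$ of ones needed in a reservoir lies in $[0,D_1]$ whatever the core entries are. Moreover, $x$ is affine in these entries. A product of $k$ distinct entries of that reservoir has conditional mean

$$\frac{x(x-1)\cdots(x-k+1)}{D_1(D_1-1)\cdots(D_1-k+1)}.$$

Averaging $f$ over the reservoir entries thus increases neither its degree nor, by Jensen's inequality, its loss. We may also discard the coordinates of $f$ outside the core. It suffices to treat the model in which each task has $N$ rows: $B_i$ in a uniform position, and independent $\nu_\alpha$ rows elsewhere.

**Step 2: heavy tasks.** Call a row $b$ *heavy* if $L(b)>D$ and *light* otherwise. A task is heavy or light according to its correct row. Since $\nu_{\bar p}(L>D)\le\delta$, inequality (3) shows that task 1 is light with probability $1-o(1)$. The probability that some task shares workers with $h$ or more heavy tasks is at most $m(lr\Gamma^a\delta)^h$. This is $o(1)$ for a large constant $h$.

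Reveal the set $H$ of heavy tasks, with their answers and rows, and assume that neither exceptional event occurs. Let $V=[m]\setminus H$. Let $\mathbb P'$ be the law of $B$ conditioned only on the revealed values of $(B_i)_{i\in H}$. Different workers remain independent under $\mathbb P'$. The actual conditional law $\mu$ is $\mathbb P'$ further conditioned on all tasks of $V$ being light.

By expansion, two tasks share at most $2a$ workers. Each task of $V$ therefore has at most $2ah$ workers in common with $H$. Dropping their bits as well in the proof of (3) gives, with $C=\Gamma^{a+2ah}$,

$$\mathbb P'(B_i=b_i\text{ for all }i\in U)\le C^{|U|}\prod_{i\in U}\nu_{\bar p}(b_i)\qquad(U\subseteq V,\ |U|\le\sqrt n).\tag{7}$$

**Step 3: a generating function.** Put

$$N_1=\Big\lfloor\frac{N-2}\Delta\Big\rfloor,\qquad\omega=\frac{2C(\Delta+1)D}{N_1},\qquad\sigma=2C\omega\delta,\qquad T=1+\lceil(2\Delta+2)\log_2(4m\omega)\rceil.$$

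Since $\omega=O(l\Delta^2)$ and $T=O(\Delta\log D)$, the choice of $\eta$ ensures

$$\Delta+2\le T\le\sqrt n,\qquad Tlr\sigma\le1/2.\tag{8}$$

Introduce a variable $z_{i,b}$ of weight $\omega L(b)/D$ for each $i\in V$ and each light row $b$. The weight of a monomial is the product of the weights of its factors. The norm of a polynomial is the sum of its absolute coefficients times these weights. This norm is submultiplicative, also in the algebra $\mathcal A$ obtained by discarding all terms of degree above $\Delta+1$.

Let $g_i=z_{i,B_i}$ if $B_i$ is light, and $g_i=-1$ otherwise. For $S\subseteq V$, define

$$Z(S)=\mathbb E'\prod_{i\in S}(1+g_i).$$

Its constant term $Z_0(S)$ is the $\mathbb P'$-probability that all tasks of $S$ are light. Let $S_U$ denote the tasks of $S$ that share no worker with $U$.

**Lemma 3.** *Each $Z(S)$ is invertible in $\mathcal A$. For $i\in V\setminus S$ and $U\subseteq V$,*

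$$\|Z(S\cup\{i\})/Z(S)-1\|\le3\sigma,\qquad Z_0(S_U)\le2^{|U|}Z_0(S).$$

Under $\mathbb P'$, the correct rows of $U$ are independent of those of $V_U$. The second inequality and (7) hence give

$$\mu(B_i=b_i\text{ for all }i\in U)\le(2C)^{|U|}\prod_{i\in U}\nu_{\bar p}(b_i)\qquad(|U|\le\Delta+1).\tag{9}$$

Introduce further variables $\zeta_b$, weighted like $z_{1,b}$, and set

$$P=\frac{Z(V)}{Z_0(V)}=\mathbb E_\mu\prod_{i\in V}(1+z_{i,B_i}),\qquad P'=\mathbb E_\mu\Big[\zeta_{B_1}\prod_{i\in V\setminus\{1\}}(1+z_{i,B_i})\Big].$$

Let $\Psi=\sum_M\Psi_MM$ be the power series $P'/P$, truncated at degree $\Delta$ in $z$. We need two bounds on it.

First, write $Z(V)/Z(V\setminus\{1\})=1+Y$ in $\mathcal A$. Let $Y'$ consist of the terms of $Y$ that contain a variable $z_{1,b}$, with that variable renamed $\zeta_b$. Then $\Psi$ is the truncation of $Y'/(1+Y)$, so Lemma 3 gives

$$\|\Psi\|\le3\sigma/(1-3\sigma)\le6\sigma.\tag{10}$$

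Second, expand $P'/P=P'\sum_{j\ge0}(1-P)^j$. A monomial $M=\zeta_{b_0}z_{i_1,b_1}\cdots z_{i_k,b_k}$ arises from at most $(k+1)^k$ ordered factorizations. Bounding the coefficient of each factor by (9), we obtain

$$|\Psi_M|\le\prod_{s=0}^k2C(\Delta+1)\nu_{\bar p}(b_s).\tag{11}$$

**Step 4: the certificate.** The conditional model is invariant under permutations of the rows within each task of $V$. By averaging, we may assume that $f$ respects this symmetry. Its first coordinate $F$ is then invariant under all such permutations that fix row 1 of task 1. Let $\mathbb E_*$ denote expectation when $t_i=N$ for all $i\in V$. Symmetry gives

$$\mathbb Ef_{t_1}=\mathbb E[F\mid t_1=1],\qquad\mathbb E\|f\|^2=N\,\mathbb EF^2\ge(N-1)\mathbb E_*F^2.\tag{12}$$

For a monomial $M$ as above, let $\mathcal L(M)$ be the integral of $F$ against the following product of signed measures, where $[b]$ is the point mass at $b$:

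- row 1 of task 1 has measure $[b_0]$;
- for each $s\ge1$, a separate further row of task $i_s$ has measure $[b_s]-\nu_\alpha$;
- all remaining rows have measure $\nu_\alpha$.

The choice of the further rows does not matter, and we never need more than $\Delta+1$ of them in one task. Extend $\mathcal L$ linearly. A factor $1+z_{i,b}$ then plants the row $b$ in task $i$, so $\mathcal L(P')=\mathbb E[F\mid t_1=1]$.

If $k>\Delta$, each monomial of $F$ misses one of the $k$ rows whose measure has total mass zero, so $\mathcal L(M)=0$. It follows that $\mathcal L(P')=\mathcal L(\Psi P)$.

Choose disjoint blocks $J_1,\dots,J_\Delta\subseteq\{2,\dots,N-1\}$ of size $N_1$. Let $R_{i,d}$ be row $d$ of task $i$, and put $\chi_b(R)=\mathbf 1\{R=b\}/\nu_\alpha(b)$. List the factors of each monomial of $\Psi$ in a fixed order, and define

$$\phi_M=\chi_{b_0}(R_{1,1})\prod_{s=1}^k\Big(\frac1{N_1}\sum_{d\in J_s}\chi_{b_s}(R_{i_s,d})-1\Big),\qquad\phi=\sum_M\Psi_M\phi_M.$$

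Under $\mathbb E_*$, the rows used here have law $\nu_\alpha$ and are independent of each other and of $B$. Hence $\mathbb E_*[F\phi_M]=\mathcal L(MP)$, and

$$\mathbb Ef_{t_1}=\mathbb E_*[F\phi].\tag{13}$$

Terms with different task sequences $(i_1,\dots,i_k)$ are orthogonal, since some centered block occurs in only one of them. For a fixed sequence, the Gram matrix of the $\phi_M$ is a principal submatrix of a tensor product. The first factor of this product is $\mathrm{diag}(1/\nu_\alpha)$. Each other factor is positive semidefinite and dominated by $\mathrm{diag}(1/(N_1\nu_\alpha))$. By (11) and then (10),

$$\mathbb E_*\phi^2\le N_1\sum_M\frac{\Psi_M^2}{\prod_{s=0}^kN_1\nu_\alpha(b_s)}\le N_1\sum_M|\Psi_M|\prod_{s=0}^k\frac{\omega L(b_s)}D=N_1\|\Psi\|\le6\sigma N_1.$$

Equations (12) and (13) and the Cauchy–Schwarz inequality give $(\mathbb Ef_{t_1})^2\le6\sigma\,\mathbb E\|f\|^2$. The conditional loss is therefore

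$$\mathbb E\|f\|^2-2\mathbb Ef_{t_1}+1\ge1-6\sigma.$$

Since $\sigma\to0$ and the excluded events have probability $o(1)$, the theorem follows. ∎

### 5.6. Phase Transition

Suppose that $\bar p>\alpha$. As $\rho\downarrow0$, the threshold tends to $1/\Lambda'(0)=1/\mathrm{KL}(\bar p\|\alpha)$. This is the threshold of majority voting, because the ballots of a single task behave as if every reliability were $\bar p$.

The derivative of $(s-\rho)/\Lambda(s)$ has the sign of $\Lambda(s)-(s-\rho)\Lambda'(s)$, which decreases on $[\rho,1]$. For $\rho\ge1-\Lambda(1)/\Lambda'(1)$, we therefore have the linear formula $c_\rho=(1-\rho)/\Lambda(1)$. For smaller workloads, the relevant Rényi order lies strictly between one and two.

The threshold reaches $1/q$ exactly at

$$\rho=\mathcal E(1/q)=\max_{0\le s\le1}\{s-\Lambda(s)/q\}.$$

This answers the question of Section 1. The exponent is positive whenever $p$ is not constant, since Jensen's inequality then gives $q>\Lambda'(0)$.

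If $\bar p=\alpha$, the gap is unbounded. Exhaustive search succeeds for every $c>1/q$, whereas Theorems 2 and 3 apply for every finite $c$ and every $\rho<1$.

## 6. Numerical Example

Let $K=D/2$. Suppose that one fifth of the workers have $p=1$ and the rest have $p=1/2$. Then $q=(\log2)/5$ and $\Lambda(s)=\log(0.6\cdot1.2^s+0.4\cdot0.8^s)$. Evaluating (1) gives the following values.

| Workload exponent $\rho$ | $\downarrow0$ | 0.1 | 0.25 | 0.5 | $\ge0.718$ |
|---|---|---|---|---|---|
| Threshold $c_*$ | 49.7 | 26.9 | 19.4 | 12.7 | 7.2 |
| Exhaustive search, $1/q$ | 7.2 | 7.2 | 7.2 | 7.2 | 7.2 |

This example also shows that Theorem 1 of [1] cannot hold for all $(D,K)$. Its polynomial approximation to the quality tends to $1/16$ here, and its effective variance tends to $5/8$ for any fixed number $k\ge2$ of iterations. With $m$ sufficiently large, it would give vanishing error for every $c>20$. Our Theorem 2 shows that the error tends to one for $\rho=0.1$ and $c=25$. The recursion (A2) in [1] retains only one coordinate difference of each task message, and so omits the noise from the other wrong alternatives.

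## 7. Conclusions

For long approval ballots on a random assignment, entropy quality determines the budget of exhaustive search. Local algorithms and low-degree polynomials face a second threshold, which depends on the crowd only through its mean reliability. One round of suitably chosen messages attains it, and further rounds on a tree do not lower it.

Theorem 3 is evidence of computational hardness, but it is not a lower bound for all polynomial-time algorithms. We have not treated the critical window $c=c_*$ or short ballots with $K=o(D)$.

## Appendix A

### A.1. Proof of Lemma 1

For $s\in[0,1]$, the inequality $\min\{1,x\}\le x^s$ gives $\delta\le D^{-s}e^{l\Lambda(s)}$. Conversely, let $s$ attain $\mathcal E(c)$, and let $\mathbb E_s$ refer to the product law proportional to $L^s\nu_{\bar p}$. Then

$$\delta=D^{-s}e^{l\Lambda(s)}\,\mathbb E_s\big[\min\{1,L/D\}(L/D)^{-s}\big].$$

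By the law of large numbers, $L/D=D^{\tau+o(1)}$ with probability $1-o(1)$ under this law, where $\tau=c\Lambda'(s)-1$. Optimality of $s$ gives $\tau=0$ if $0<s<1$, $\tau\ge0$ if $s=0$, and $\tau\le0$ if $s=1$. In each case $\min\{0,\tau\}-s\tau=0$, so the expectation is at least $D^{-o(1)}$.

If $\bar p\ne\alpha$, then $\Lambda(s)>0$ for $s>0$, and the last assertion is a rearrangement of (1). If $\bar p=\alpha$, then $\mathcal E(c)=1>\rho$. ∎

### A.2. Proof of Lemma 2

Expose the $kl$ edges of $k\le\sqrt n$ given tasks one at a time. Each reaches a previously seen worker with conditional probability at most $klr/(nr-kl)\le2kl/n$. The probability of at least $ak$ repetitions is therefore at most

$$\binom{kl}{ak}(2kl/n)^{ak}\le(l^2/\sqrt n)^{ak}\le n^{-ak/3}.$$

There are at most $m^k\le n^{(1+1/\kappa)k}$ sets of $k$ tasks. So expansion fails with probability at most $\sum_{k\ge1}n^{-k}=o(1)$. Each of the other two assertions involves at most $2l$ exposures, each with collision probability $O(l/n)$. ∎

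### A.3. Proof of Lemma 3

We use induction on $|S|$, starting from $Z(\emptyset)=1$. Suppose that the first inequality holds for all smaller sets. Adding the tasks of $S$ one at a time shows that $Z(S)$ is invertible. Since $|S\setminus S_U|\le lr|U|$ and $3\sigma lr\le1/2$, it also shows that

$$\|Z(S_U)/Z(S)\|\le(1-3\sigma)^{-lr|U|}\le2^{|U|}.\tag{14}$$

Taking constant terms gives the second inequality of the lemma for $S$.

For disjoint $U$ and $S'$, put $\Phi(U,S')=\mathbb E'\big[\prod_{i\in U}g_i\prod_{i\in S'}(1+g_i)\big]$. Let $i_1,\dots,i_x$ be the tasks of $S'$ that share a worker with $U$, so that $x\le lr|U|$. Telescoping their product and using independence of workers gives

$$\Phi(U,S')=\mathbb E'\Big[\prod_{i\in U}g_i\Big]Z(S'_U)+\sum_{s=1}^x\Phi\big(U\cup\{i_s\},\,S'\setminus\{i_1,\dots,i_s\}\big).$$

Start from $Z(S\cup\{i\})-Z(S)=\Phi(\{i\},S)$, and apply this identity until every remaining $\Phi$ has $|U|=T$. Throughout, $S_U\subseteq S'\subseteq S$, and hence $S'_U=S_U$. At most $(Tlr)^{k-1}$ of the resulting terms have $|U|=k$.

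Since $\|g_i\|\le\omega\min\{1,L(B_i)/D\}$, inequality (7) gives $\mathbb E'\prod_{i\in U}\|g_i\|\le(\sigma/2)^{|U|}$. By (14), each term with $|U|=k<T$ has norm at most $\sigma^k$ after division by $Z(S)$.

Consider a term with $|U|=T$. The product over $S'$ vanishes unless all tasks of $S'$, including those of $S_U$, are light. In that case, its part of degree $k$ has norm at most $(m\omega)^k$. Independence of $U$ and $S_U$ yields

$$\|\Phi(U,S')\|\le(\sigma/2)^TZ_0(S_U)(2m\omega)^{\Delta+1}.$$

Similarly, the part of degree $k$ of $Z(S)/Z_0(S)$ has norm at most $(m\omega)^k$. Summing over the compositions of $k$, the corresponding part of its inverse has norm at most $(2m\omega)^k$. Thus $\|Z(S)^{-1}\|\le(4m\omega)^{\Delta+1}/Z_0(S)$, and

$$\|\Phi(U,S')/Z(S)\|\le\sigma^T(4m\omega)^{2\Delta+2}\le2^{T-1}\sigma^T.$$

Adding all the terms and using (8), we obtain

$$\|Z(S\cup\{i\})/Z(S)-1\|\le\sigma\sum_{k=1}^{T-1}(Tlr\sigma)^{k-1}+\sigma(2Tlr\sigma)^{T-1}\le3\sigma.\qquad∎$$

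### A.4. Proof of Proposition 1

Suppose that $cq<1-\gamma$ for some $\gamma>0$. Reveal all reliabilities, which makes the tasks independent. For one task, the joint density of $t_i=d$ and the ballots is $D^{-1}\prod_e\lambda(p_j,A_e(d))$ with respect to uniform ballots. The probability of a correct guess with this product at most $D^{1-\gamma}$ is thus at most $D^{-\gamma}$. By Lemma 2 and the law of large numbers, the product at $d=t_i$ is $D^{cq+o(1)}$ with probability $1-o(1)$. This proves the first assertion.

Suppose that $cq>1+\gamma$. Choose a finite grid $\mathcal P\subset(0,1)$ and a rounding $p\mapsto p^\circ\in\mathcal P$ with $c\,\mathbb E\log\lambda(p_j^\circ,B_e)>1+\gamma$. For $\theta\in\mathcal P^n$, say that an alternative *passes* if $\prod_e\lambda(\theta_j,A_e(d))\ge D^{1+\gamma}$. Choose $\theta$ to maximize the number of tasks with a passing alternative, and output one such alternative wherever possible.

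For fixed $\theta$ and given $(t,B)$, tasks have a wrong passing alternative independently, each with probability at most $2D^{-\gamma}$ by (2). There are only $|\mathcal P|^n=e^{o(m)}$ choices of $\theta$. By Hoeffding's inequality, with probability $1-o(1)$, every choice has only $o(m)$ such tasks. For $\theta=p^\circ$, the correct alternative passes on $(1-o(1))m$ tasks with probability $1-o(1)$. The output is therefore correct on $(1-o(1))m$ tasks. ∎
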